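# Mini-batch Rényi Inference Is Reproducible under Arbitrary Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-sampling biases the variational Rényi (VR) bound: its maximiser differs from the Bayes posterior even when the variational family is unrestricted. This paper shows that the bias provides a guarantee which exact Bayesian inference lacks. We determine the sharp large-data limit on how much the probability of a hypothesis can vary between independent datasets. With $N$ datapoints and mini-batches of size $M$, the limit depends only on $\gamma=(1-\alpha)N/M$. It holds for every parameter space, every prior and every compactly supported data distribution, provided the log-likelihood is sufficiently smooth in the observation. The model may be wrong, non-identifiable or singular. As a consequence, 95% credible intervals are valid confidence intervals for the typical posterior median, in all such models, if and only if $\gamma$ is at least an explicit constant close to $0.552$. Well-specified models still contract at a nearly parametric rate when $\gamma<1$. Using $K$ Monte Carlo samples replaces $\gamma$ by $(1-1/K)\gamma$, up to an explicit third-moment error.

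## 1 Introduction

Variational methods based on $\alpha$-divergences are used mainly to obtain better uncertainty estimates than standard variational inference (VI). Li and Turner [1] unified several of them through the VR bound, which they optimised with mini-batches and Monte Carlo (MC) samples. Batches of size one give black-box alpha (BB-$\alpha$) [2]. They observed that mass-covering settings were better calibrated, and intermediate settings have also done well elsewhere [3, 4]. They closed with two questions: how the sub-sampling and MC biases interact, and how $\alpha$ should be chosen.

It is natural to judge these biases by the distance to the exact posterior. However, the exact posterior is itself unreliable when the model is wrong. Its credible intervals can have arbitrarily poor coverage [5], and two datasets from the same source can give near certainty to opposite hypotheses [6]. The usual remedies are sandwich corrections [7] and bagging [8, 9]. Their calibration guarantees concern regular or specially structured models, and so leave out models such as neural networks.

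In this paper we judge the mini-batch VR objective by the reproducibility of its conclusions, and make the following contributions.

- We prove that its maximiser is a Lipschitz function of the data distribution, with a constant that does not depend on the model (Theorem 1).
- Our main result gives the exact worst-case variation of posterior probabilities under repeated sampling (Theorem 2). It yields a necessary and sufficient condition on $\alpha$ for calibration (Corollary 2). To our knowledge it is the first sharp guarantee of this kind that assumes no structure on the parameter space.
- We quantify the effect of MC approximation (Theorem 3) and the statistical cost of the guarantee (Propositions 2 and 3).

## 2 Background

This section reviews Rényi's divergence, the mini-batch objective and the closest earlier work.

### 2.1 Rényi's $\alpha$-divergence

Throughout, $0<\alpha<1$ and $\beta=1-\alpha$. Rényi's divergence and its symmetrisation are
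$$\mathrm D_\alpha[q\|q']=-\frac1\beta\log\int q^\alpha q'^{\,\beta},\qquad \mathrm J_\alpha[q,q']=\mathrm D_\alpha[q\|q']+\mathrm D_\alpha[q'\|q].$$
The divergence is non-decreasing in $\alpha$, is additive over products and satisfies the data processing inequality [10]. Also $|q(A)-q'(A)|^2\le \mathrm D_{1/2}[q\|q']$ for every set $A$.

Let $j_\alpha(a,b)$ be the value of $\mathrm J_\alpha$ for Bernoulli distributions with means $0<b<a<1$. As $\alpha\to1$ it converges to
$$j(a,b)=(a-b)\log\frac{a(1-b)}{b(1-a)}.$$

**Proposition 1.** *If $q(A)\ge a>b\ge q'(A)$, then $\mathrm J_\alpha[q,q']\ge j_\alpha(a,b)$.*

This follows from data processing. The affine map sending $q(A),q'(A)$ to $a,b$ takes $[0,1]$ into itself, so it is realised by a binary channel.

### 2.2 The mini-batch VR bound

Consider a prior $p_0$ on a measurable space $\Theta$. The likelihood $p(x|\theta)$ is measurable, positive, and bounded in $\theta$ for each $x\in\mathcal X$. It need not be normalised, except in Proposition 2. We identify a distribution $q$ with its density *relative to the prior*.

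Let $P_{\mathcal D}$ be the empirical distribution of a dataset $\mathcal D$ of size $N$. A mini-batch $S=(x_1,\dots,x_M)$ is drawn with replacement from a finitely supported distribution $Q$, by default $Q=P_{\mathcal D}$. With weights $w_S(\theta)=\prod_m p(x_m|\theta)^{N/M}/q(\theta)$, the energy approximation of [1, Section 4.3] is
$$\mathcal L_\alpha(q;Q)=\frac1\beta\,\mathbb E_{S\sim Q^M}\log\mathbb E_q[w_S^\beta]=\frac1\beta\,\mathbb E_{S\sim Q^M}\log\int q^\alpha F_S\,dp_0,\tag{1}$$
where
$$F_S(\theta)=\prod_{m=1}^M p(x_m|\theta)^\gamma,\qquad \gamma=\frac{(1-\alpha)N}{M}.$$
We omit $Q$ when it equals $P_{\mathcal D}$. For $M=1$, $\gamma$ is the parameter of BB-$\alpha$. The limit $\gamma\to0$ gives the evidence lower-bound $\mathcal L_{\rm VI}$.

### 2.3 Related work

Huggins and Miller [9] proposed judging uncertainty by whether credible sets from independent datasets overlap as often as confidence sets must. They studied this criterion for standard and bagged posteriors in Gaussian location, regular finite-dimensional and linear regression models. We adopt their point of view.

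Li and Gal [3] showed that BB-$\alpha$ approximately maximises a log-mixture likelihood with a KL penalty. Similar objectives define PAC$^m$ and predictively oriented posteriors [11, 12], whose published guarantees concern prediction and convergence. Cordero-Encinar et al. [13] found a matrix criterion for the local stability of a point mass under such an objective, and their matrix reappears in Proposition 3. The MC bias without sub-sampling is analysed in [14].

## 3 The mini-batch Rényi posterior

Up to a constant, (1) equals $-\mathbb E_S\,\mathrm D_\alpha[q\|p_S]$, where $p_S$ is the posterior computed from the batch with its likelihood raised to the power $N/M$. Its maximiser is therefore an *Augustin mean* of these batch posteriors. We call it the *mini-batch Rényi posterior*. Parts 1) and 2) below are known properties of Augustin means [15], and part 3) is the starting point of this paper. All proofs not given in the text are in the appendix.

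**Theorem 1.** *For every model, every $N$ and $M$, and all finitely supported $Q,Q'$:*

*1) the objective (1) has a unique maximiser $q_Q$ over all densities, and*
$$q_Q^{\,\beta}=\mathbb E_{S\sim Q^M}\Big[F_S\Big/\!\int q_Q^\alpha F_S\,dp_0\Big];\tag{2}$$

*2) $\mathrm D_\alpha[q\|q_Q]\le\mathcal L_\alpha(q_Q;Q)-\mathcal L_\alpha(q;Q)$ for every $q$;*

*3) the maximiser is **stable**:*
$$\mathrm J_\alpha[q_Q,q_{Q'}]\le\frac N\gamma\,\mathrm D_{1/2}[Q\|Q'].\tag{3}$$

The Bayes posterior satisfies no inequality like (3). Its log-odds are linear in $Q$, with a slope that can be arbitrarily large.

A first consequence concerns the Bayesian bootstrap [16], and holds at finite $N$ with no further assumptions.

**Corollary 1.** *Let $Q$ give the $N$ datapoints $\mathrm{Dirichlet}(1,\dots,1)$ weights, and let $0<b<a<1$. If $\Pr[q_Q(A)\ge a]\ge\frac12$, then*
$$\Pr[q_Q(A)\le b]\le\tfrac12\exp\!\big\{-\big(1-\tfrac1{2N}\big)\gamma\,j_\alpha(a,b)\big\}.$$

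## 4 Choosing $\alpha$ for large datasets

We now draw $\mathcal D$ i.i.d. from a fixed distribution $P$, which need not be related to the model. We fix $\gamma>0$, let $N\to\infty$ with $M=o(N)$, and set $\alpha=1-\gamma M/N$.

Write $q_{\mathcal D}=q_{P_{\mathcal D}}$. A distribution $\hat q$ that depends measurably on $\mathcal D$ is a *near-maximiser* if $\mathcal L_\alpha(q_{\mathcal D})-\mathcal L_\alpha(\hat q)\to0$ in probability.

### 4.1 A sharp reproducibility bound

The parameter space, prior and likelihood may all change with $N$, so the results here are uniform over models. We need one condition.

**Condition (R).** One of the following holds.

- (a) The set $\mathcal X$ is finite.
- (b) The support of $P$ is a compact subset of a bounded open cube in $\mathbb R^{d_x}$. For some integer $s>2d_x$, the function $x\mapsto\log p(x|\theta)$ is $C^s$ on this cube, and its derivatives of orders $1,\dots,s$ are bounded uniformly in $\theta$ and $N$.

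No continuity in $\theta$ is assumed, and $P$ need not have a density. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Assume (R) and let $\hat q$ be a near-maximiser. Let $A=A_N\subseteq\Theta$ be any measurable sets, and let $0<b<a<1$ and $0<u<1$. If $\liminf_N\Pr[\hat q(A)\ge a]\ge u$, then*
$$\limsup_{N\to\infty}\Pr[\hat q(A)\le b]\le\Phi\Big(-\Phi^{-1}(u)-2\sqrt{\gamma\,j(a,b)}\Big).\tag{4}$$
*The bound is **sharp**: for all $\gamma,a,b,u$ and every sequence $M=o(N)$, equality holds in a model satisfying (R).*

For the Bayes posterior the best possible bound is the trivial one, $1-u$ (Section 5.1).

For continuous data, (3) alone cannot give (4), because two empirical distributions are mutually singular. The main technical step is an isoperimetric lemma for datasets (Appendix B). It shows that any two sets of datasets with non-negligible probability contain a pair which behaves, on all smooth test functions, as if $\mathrm D_{1/2}$ were of order $1/N$. The lemma gives the optimal constant.

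To state the consequence for intervals, define for $0<p<\frac12$
$$\varepsilon_\gamma(p)=\Phi\Big(-\sqrt{2\gamma(1-2p)\log\tfrac{1-p}p}\Big),\qquad \gamma^*(p)=\frac{\Phi^{-1}(p)^2}{2(1-2p)\log\frac{1-p}p}.$$
Let $\psi$ be any measurable real function on $\Theta$, and let $\hat\psi_t$ be its lower $t$-quantile under $\hat q$. A misspecified model has no true value of $\psi$. We take as the target the value that the analysis typically reports, namely a median $m_N$ of the sampling distribution of $\hat\psi_{1/2}$.

**Corollary 2.** *Assume (R) and let $\hat q$ be a near-maximiser. Then:*

*1) $\limsup_N\Pr\big[m_N\notin[\hat\psi_p,\hat\psi_{1-p}]\big]\le2\varepsilon_\gamma(p)$, and this bound is attained;*

*2) the interval has asymptotic coverage at least $1-2p$ for all models satisfying (R) and all $\psi$ **if and only if** $\gamma\ge\gamma^*(p)$, and this holds at every level if and only if $\gamma\ge1$;*

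*3) if $\hat q'$ is computed in the same way from an independent dataset, then for any $A=A_N$,*
$$\limsup_N\Pr[\hat q(A)\ge1-p,\ \hat q'(A)\le p]\le\varepsilon_\gamma(p)^2.$$

*Table 1: The smallest $\gamma$ that guarantees nominal coverage, to three decimals.*

| Level $1-2p$ | 80% | 90% | 95% | 99% | 99.9% |
|---|---|---|---|---|---|
| $\gamma^*(p)$ | 0.467 | 0.510 | 0.552 | 0.633 | 0.713 |

When $\gamma\ge\gamma^*(p)$, intervals from two independent datasets both contain $m_N$ with limiting probability at least $(1-2p)^2$. Hence the overlap criterion of [9] holds for every scalar quantity in every model satisfying (R). The thresholds at conventional levels are close to $0.5$, the BB-$\alpha$ setting found useful in [3, 4], although those experiments used restricted variational families.

### 4.2 Monte Carlo approximation

With $K$ independent samples $\theta_k\sim q$, the algorithm of [1] ascends
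$$\mathcal L_{\alpha,K}(q)=\frac1\beta\,\mathbb E\log\frac1K\sum_{k=1}^K w_S(\theta_k)^\beta.$$
Li and Turner conjectured that this moves the effective $\alpha$ towards one [1, Appendix D]. The next result identifies the shift. For $q$ with finite $\mathcal L_{\rm VI}(q)$, put
$$y_S=\beta\,(\log w_S-\mathbb E_q\log w_S),\qquad\kappa(q)=\beta^{-1}\,\mathbb E_S\mathbb E_q\big[|y_S|^3e^{|y_S|}\big].$$

**Theorem 3.** *Let $K\ge2$ and $\alpha'=1-(1-\alpha)(1-1/K)$.*

*1) For every model, $|\mathcal L_{\alpha,K}(q)-\mathcal L_{\alpha'}(q)|\le2K\kappa(q)$.*

*2) If $M$ is fixed and $|\log p(x|\theta)|$ is uniformly bounded, then every maximiser $\hat q$ of $\mathcal L_{\alpha,K}$ over all densities satisfies $\mathcal L_\alpha(q_{\mathcal D})-\mathcal L_\alpha(\hat q)=O(N/K)$.*

Suppose $K$ is fixed and $\hat q$ maximises $\mathcal L_{\alpha,K}$ over a family containing a near-maximiser $q^\circ$ of $\mathcal L_{\alpha'}$. If $\kappa(\hat q)$ and $\kappa(q^\circ)$ tend to zero in probability, part 1) shows that $\hat q$ is also a near-maximiser of $\mathcal L_{\alpha'}$. Theorem 2 then applies with $\gamma$ replaced by
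$$\gamma_{\rm eff}=(1-\alpha)\,\frac NM\,\Big(1-\frac1K\Big).\tag{5}$$
Proposition 3 gives a setting in which $\kappa\to0$. Part 2) needs no condition on $\kappa$, but is useful only when $K\gg N$.

### 4.3 The cost of the guarantee

A method that ignores the data is also reproducible, so we check that the data are still used well. In this subsection the model is fixed and $\Theta\subset\mathbb R^d$ is a compact convex set with non-empty interior. The prior has a positive continuous Lebesgue density. The function $\ell(x,\theta)=\log p(x|\theta)$ is bounded, and is Lipschitz in $\theta$ uniformly in $x$.

**Proposition 2.** *Let $P=p(\cdot|\theta^*)$, let $h(\theta)$ be the Hellinger distance from $p(\cdot|\theta)$ to $P$, and let $\hat q$ be a near-maximiser.*

*1) If $\gamma<1$ and $M\log N=o(N)$, then $\hat q\{h^2>T_N\log N/N\}\to0$ in probability whenever $T_N\to\infty$.*

*2) If $\gamma>1$, $M$ is fixed and $h\not\equiv0$, then there is $c>0$ with $\Pr[\mathbb E_{\hat q}h^2\ge c]\to1$.*

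This proposition allows singular models. In regular models the limit is explicit.

**Proposition 3.** *Let $P$ be arbitrary and let the first three $\theta$-derivatives of $\ell$ be bounded. Suppose an interior point $\theta^*$ satisfies*
$$\mathbb E_P\big[(p(x|\theta)/p(x|\theta^*))^\gamma\big]<1\quad\text{for all }\theta\ne\theta^*.$$
*Put $H=-\mathbb E_P\nabla^2\ell$ and $V=\mathbb E_P[\nabla\ell\,\nabla\ell^T]$ at $\theta^*$, and assume $H-\gamma V\succ0$. Let $\hat\theta$ be the maximum likelihood estimate, and let $g$ be the Gaussian*
$$\mathcal N\big(\hat\theta,\ [N(H-\gamma V)]^{-1}\big)$$
*conditioned on $\Theta$. Then $g$ is a near-maximiser and $\kappa(g)=O(\sqrt{M/N})$ almost surely. The total variation distance from $g$ to any near-maximiser tends to zero in probability.*

Since $1/(1-t)\ge4t$ for $t<1$, simultaneous diagonalisation gives
$$(H-\gamma V)^{-1}\succeq4\gamma\,H^{-1}VH^{-1}.$$
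The matrix $H^{-1}VH^{-1}$ is the asymptotic sampling covariance of $\sqrt N(\hat\theta-\theta^*)$. So in this setting, any $\gamma\ge\frac14$ gives conservative intervals for linear functions of $\theta^*$ itself. If the model is correct then $V=H$, and intervals are wider than Bayesian ones by a factor $(1-\gamma)^{-1/2}$. This is about $1.5$ at $\gamma=0.552$.

For 95% intervals, these results suggest the choice
$$\alpha=1-\gamma M/N,\qquad 0.552\le\gamma<1,$$
with the adjustment (5) for finite $K$. Below this range, nominal coverage fails in some model. For $\gamma>1$ and a fixed batch size, even a correct model fails to concentrate. In particular, $\alpha$ should not be held fixed as $N/M$ changes.

## 5 Examples

### 5.1 Two wrong coins

This example, a version of the fair-coin paradox [6], proves the sharpness claims. Let $P$ be uniform on $\{\pm1\}$. Let $\Theta=\{\pm1\}$ with prior log-odds $\lambda$, and let $p(x|\theta)\propto\exp(c\theta x/(2\sqrt N))$ with $c>0$. Put $\xi=N^{-1/2}\sum_nx_n$, which is asymptotically standard normal, and $w=q(\{+1\})$.

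Here $F_S(\theta)\propto e^{\theta Y}$ with $Y=\gamma c\sum_mx_m/(2\sqrt N)$. For bounded $\xi$,
$$\mathbb E_SY=\tfrac12\beta c\xi,\qquad\mathbb E_SY^2=\tfrac14\beta\gamma c^2+o(\beta),\qquad\mathbb E_S|Y|^3=O(\beta^{3/2}).$$
Expand (1) to second order in $Y$. Up to a constant, it converges uniformly in $w\in[0,1]$ to the strictly concave function
$$c\xi w+\tfrac12\gamma c^2w(1-w)-\mathrm{KL}[q\|p_0].$$
The maximiser solves $\xi=t(w)$, where $t$ is the increasing function
$$t(w)=(\operatorname{logit}w-\lambda)/c+\gamma c\,(w-\tfrac12).$$
Choose $c^2=(\operatorname{logit}a-\operatorname{logit}b)/(\gamma(a-b))$, so that $t(a)-t(b)=2\sqrt{\gamma j(a,b)}$. Then choose $\lambda$ so that $t(a)=-\Phi^{-1}(u)$. Now $\Pr[w\ge a]\to u$ and $\Pr[w\le b]\to\Phi(t(b))$, which is equality in (4).

For the interval, take $a=u=\frac12$ and $b=p$, so that $\lambda=0$. Add an independent uniform parameter $\eta\in[0,1]$ that does not enter the likelihood, and let $\psi=\theta\eta$. By (2), $\eta$ remains uniform and independent of $\theta$. By symmetry we may take $m_N=0$. The interval misses $0$ exactly when $w<p$ or $w>1-p$, which has limiting probability $2\varepsilon_\gamma(p)$.

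In contrast, the Bayes posterior has $\operatorname{logit}w=c\xi+\lambda$. Taking $\lambda=c\,\Phi^{-1}(u)$ and $c$ large makes the two probabilities in Theorem 2 arbitrarily close to $u$ and $1-u$.

### 5.2 Bayesian neural networks

Consider regression with Gaussian noise and a tanh network of fixed depth. Suppose the prior keeps the noise variance bounded away from zero, and bounds the $\ell_1$ norm of the incoming weights and bias of each unit. Then (R)(b) holds for every compactly supported distribution of inputs and outputs. The width may grow arbitrarily fast with $N$. Corollary 2 therefore applies to the network output at any test point, despite the non-identifiability of the weights and any error in the noise model.

### 5.3 A likelihood that detects single points

Condition (R) cannot simply be dropped. Let $P$ be uniform on $[0,1]$, let $M=1$, and let $\Theta=\{0,1\}$ have a uniform prior. Let the likelihood ratio be $2$ on $[0,(\log2)/N]$ and $1$ elsewhere. If $n$ datapoints fall in this interval, the objective converges, up to a constant, to
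$$(n/\gamma)\log\big(1+(2^\gamma-1)w\big)-\mathrm{KL}[q\|p_0],\qquad w=q(\{1\}).$$
The maximiser is $\frac12$ if $n=0$, and exceeds a constant larger than $\frac12$ if $n\ge1$. Both events have limiting probability $\frac12$, so (4) fails.

## 6 Conclusion

We have shown that the sub-sampling bias of the VR bound limits how far posterior conclusions can vary between datasets. The limit is sharp and depends only on $(1-\alpha)N/M$, which gives a model-independent rule for choosing $\alpha$.

Several questions remain. Theorem 2 is asymptotic, and it does not cover unbounded data or ReLU networks with continuous inputs, although Corollary 1 does. The variational family must contain a near-maximiser, which a mean-field family generally will not. For fixed $K$, our transfer of the guarantee requires the third-moment condition of Section 4.2.

# Appendix

Section A proves the finite-sample results. Section B proves the isoperimetric lemma, and Section C deduces the main theorem from it. Sections D and E treat the MC approximation and the two propositions of Section 4.3. We write $Pf=\int f\,dP$. The letters $c,C$ denote positive constants that do not depend on $N$.

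## A Finite-sample results

### A.1 Proof of Theorem 1

1) Write $\langle g,F\rangle=\int gF\,dp_0$. The non-negative part $\mathcal G$ of the unit ball of $L^{1/\alpha}(p_0)$ is convex and weakly compact. The function $g\mapsto\mathbb E_S\log\langle g,F_S\rangle$ is a finite sum of weakly upper semicontinuous terms, and is finite at $g=1$. So it has a maximiser $g\in\mathcal G$.

Put $W=\mathbb E_S[F_S/\langle g,F_S\rangle]$. Differentiating along segments gives $\langle g',W\rangle\le1=\langle g,W\rangle$ for all $g'\in\mathcal G$. By duality and the equality case of Hölder's inequality, $\|W\|_{1/\beta}=1$ and $g^{1/\alpha}=W^{1/\beta}$. Thus $q_Q=g^{1/\alpha}$ is a probability density that maximises (1) and satisfies (2).

2) For any $q$, let $R_S=\langle q^\alpha,F_S\rangle/\langle q_Q^\alpha,F_S\rangle$. By (2),
$$\mathbb E_{Q^M}R_S=\int q^\alpha q_Q^\beta\,dp_0=e^{-\beta\mathrm D_\alpha[q\|q_Q]}.\tag{6}$$
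Since $\mathcal L_\alpha(q;Q)-\mathcal L_\alpha(q_Q;Q)=\beta^{-1}\mathbb E\log R_S$, Jensen's inequality proves 2). Uniqueness follows.

3) Take $q=q_{Q'}$ and apply (6) in both directions:
$$e^{-\beta\mathrm J_\alpha[q_Q,q_{Q'}]}=\mathbb E_{Q^M}[R_S]\;\mathbb E_{Q'^M}[R_S^{-1}].\tag{7}$$
By Cauchy–Schwarz, the right side is at least
$$\Big(\sum_S\sqrt{Q^M(S)\,Q'^M(S)}\Big)^2=e^{-M\mathrm D_{1/2}[Q\|Q']}.$$
Finally, $M/\beta=N/\gamma$. ∎

### A.2 Proof of Corollary 1

Write the weights as $|z_n|^2$, with $z$ uniform on the unit sphere of $\mathbb C^N$. Suppose $z$ gives $q_Q(A)\ge a$ and $z'$ gives $q_{Q'}(A)\le b$. By (3) and Proposition 1,
$$\operatorname{Re}\langle z,z'\rangle\le\sum_n|z_n||z_n'|\le e^{-\mathrm D_{1/2}[Q\|Q']/2}\le\rho:=e^{-\gamma j_\alpha(a,b)/(2N)}.$$
So the two events are at geodesic distance at least $\arccos\rho$.

Lévy's isoperimetric inequality [17] states that caps have the smallest neighbourhoods among sets of given measure. Hence the second event has measure at most that of a cap of angular radius $\arcsin\rho$. That measure is
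$$\frac12\,\frac{\int_0^\rho t^{2N-2}(1-t^2)^{-1/2}dt}{\int_0^1t^{2N-2}(1-t^2)^{-1/2}dt}\le\frac12\rho^{2N-1},$$
by the substitution $t=\rho t'$. ∎

## B An isoperimetric lemma for datasets

Here $\mathcal X$ is finite or a compact subset of Euclidean space. Let $\mathcal C$ be a family of positive functions on $\mathcal X$ that is closed under multiplication by positive constants.

Call $\mathcal C$ *small* if there are $\sigma>4$, $\Lambda\ge1$ and uniformly bounded measurable functions $e_1,e_2,\dots$ such that every $U\in\mathcal C$ with $\inf U\le1\le\sup U$ satisfies
$$U\le\Lambda,\qquad U=\text{const}+\sum_jc_je_j,\qquad\sum_jj^\sigma c_j^2\le\Lambda^2.$$

**Lemma 1.** *Let $P$ be any distribution on $\mathcal X$ and let $\mathcal C$ be small. Let $u,u'\in(0,1)$ and $r>\max\{0,-\Phi^{-1}(u)-\Phi^{-1}(u')\}$. For all large $N$, any measurable sets $\mathcal A,\mathcal B\subseteq\mathcal X^N$ with $P^N(\mathcal A)\ge u$ and $P^N(\mathcal B)\ge u'$ contain datasets $\mathcal D\in\mathcal A$ and $\mathcal D'\in\mathcal B$ such that*
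$$P_{\mathcal D}U\cdot P_{\mathcal D'}U^{-1}\ge e^{-r^2/(4N)}\quad\text{for all }U\in\mathcal C.\tag{8}$$

Step 1 of the proof adapts the log-determinant argument used for bandits [18]. Step 2 is a Lindeberg replacement against a growing Gaussian background, an idea also used in [19].

*Proof.* Centre the $e_j$ so that $Pe_j=0$. Fix $\tau$ with $3<\tau<\sigma-1$, and define
$$X(x)=(j^{-\tau/2}e_j(x))_{j\ge1}\in\ell^2,\qquad\Sigma=P[X\otimes X],\qquad l_m(x)=\langle X(x),(I+m\Sigma)^{-1}X(x)\rangle.$$
The leverages $l_m$ are uniformly bounded and non-increasing in $m$.

**Step 1: the leverages are summable.** For a finite measure $\mu$ of mass $|\mu|$, let $\Sigma_\mu=\int X\otimes X\,d\mu$. Hadamard's inequality gives
$$\log\det(I+\Sigma_\mu)\le\sum_j\log(1+C|\mu|j^{-\tau})\le C'|\mu|^{1/\tau}.$$
Fix $t>0$ and let $\mu_m=\sum_{i=1}^m1\{l_i>t\}P$, so that $\mu_m\le mP$. By concavity of $\log\det$,
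$$\begin{aligned}\log\det(I+\Sigma_{\mu_m})-\log\det(I+\Sigma_{\mu_{m-1}})&\ge\operatorname{tr}\big[(I+\Sigma_{\mu_m})^{-1}(\Sigma_{\mu_m}-\Sigma_{\mu_{m-1}})\big]\\&\ge P[l_m1\{l_m>t\}]\ \ge\ tP(l_m>t).\end{aligned}$$
Summing gives $t|\mu_m|\le C'|\mu_m|^{1/\tau}$, and hence
$$\sum_{m\ge1}P(l_m>t)\le(C'/t)^{\tau/(\tau-1)}.$$
Since $\tau/(\tau-1)<\frac32$, we can integrate against $t^{1/2}dt$ over the bounded range of the leverages. This gives
$$\sum_{m\ge1}P\,l_m^{3/2}<\infty.\tag{9}$$
The terms are non-increasing, so $NPl_N^{3/2}\to0$. Therefore $NPl_N^2\to0$ and $Pl_N\to0$.

**Step 2: Gaussian approximation after adding fixed noise.** Let $Y_{\mathcal D}=\sum_nX(x_n)$ and $Z\sim\mathcal N(0,N\Sigma)$. For an integer $T\ge1$, let $G$ be an independent centred Gaussian sequence with covariance $I+T\Sigma$. We claim that, as laws on $\mathbb R^{\mathbb N}$ and for every $N$,
$$\mathrm{TV}(Y_{\mathcal D}+G,\ Z+G)\le\delta_T:=C\sum_{m\ge T}Pl_m^{3/2}.\tag{10}$$

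It suffices to consider finitely many coordinates. This only decreases the leverages, because $l_m(x)=\sup_v\langle v,X(x)\rangle^2/\langle v,(I+m\Sigma)v\rangle$.

Replace the $X(x_n)$ one at a time by independent $\mathcal N(0,\Sigma)$ vectors. At each replacement, the other terms contain an independent Gaussian $G_m$ with covariance $\Gamma=I+m\Sigma$, where $m$ runs from $T$ to $T+N-1$. Let $|f|\le1$. Differentiating the Gaussian density shows that the third derivative of $z\mapsto\mathbb Ef(z+G_m)$ in direction $v$ is at most $C\langle v,\Gamma^{-1}v\rangle^{3/2}$ in absolute value.

The two swapped vectors have the same first two moments. By Taylor's theorem, the replacement therefore changes the expectation of $f$ by at most
$$C\big(Pl_m^{3/2}+(Pl_m)^{3/2}\big)\le2C\,Pl_m^{3/2}.$$
For the Gaussian term we used $\mathbb E|\zeta|^4\le3(\mathbb E|\zeta|^2)^2$, which holds for every centred Gaussian vector $\zeta$. Summing over $m$ proves (10).

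**Step 3: the added noise is negligible.** Let $\mathcal V$ be the Hilbert space with norm $|v|_{\mathcal V}^2=\sum_jj^{\sigma-\tau}v_j^2$. Put
$$\varphi_v=\langle v,X\rangle,\qquad\|v\|_N^2=NP\varphi_v^2+|v|_{\mathcal V}^2.$$
The quadratic form $P\varphi_v^2$ is given by a trace-class operator on $\mathcal V$. Let $\mathcal V_0$ be its kernel. Let $(v^{(i)})$ be an orthonormal eigenbasis of $\mathcal V_0^\perp$, with eigenvalues $\lambda_i>0$. For a bounded linear functional $g$ on $\mathcal V$, set
$$\|g\|_*^2=\sum_i\frac{g(v^{(i)})^2}{1+N\lambda_i}.$$
If $g$ vanishes on $\mathcal V_0$, then $|g(v)|\le\|g\|_*\|v\|_N$ for all $v$. Sequences act on $\mathcal V$ by the usual pairing. Almost surely $X(x_n)$ vanishes on $\mathcal V_0$. Also $\|X(x)\|_*^2\le l_N(x)$, because $|v|_{\mathcal V}\ge|v|_{\ell^2}$.

Since $\sigma-\tau>1$, the noise $G$ is almost surely a bounded functional on $\mathcal V$, and $\sum_i\mathbb E\,G(v^{(i)})^2<\infty$. For fixed $T$, dominated convergence gives $\mathbb E\|G\|_*^2\to0$ as $N\to\infty$.

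By (10), we can couple $(\mathcal D,G)$ with a copy $(Z,G')$ of $(Z,G)$ so that $Y_{\mathcal D}-Z=G'-G$ with probability at least $1-\delta_T$. By (9), $\delta_T\to0$. Letting $T$ grow slowly enough with $N$, we obtain couplings for which
$$\|Y_{\mathcal D}-Z\|_*\to0\quad\text{in probability.}\tag{11}$$

Fix $\epsilon>0$. Call a dataset *good* if every $X(x_n)$ vanishes on $\mathcal V_0$ and, for all $v\in\mathcal V$,
$$\max_n|\varphi_v(x_n)|\le\epsilon\|v\|_N,\qquad N\operatorname{Var}_{P_{\mathcal D}}(\varphi_v)\ge NP\varphi_v^2-2\epsilon\|v\|_N^2.\tag{12}$$
A dataset is good with probability tending to one. This follows from Markov's inequality and three estimates:

- $\mathbb E\sum_n\|X(x_n)\|_*^4\le NPl_N^2\to0$.
- On $\mathcal V_0^\perp$ with norm $\|\cdot\|_N$, the form $\sum_n\varphi_v(x_n)^2-NP\varphi_v^2$ has expected squared Hilbert–Schmidt norm at most $NPl_N^2$.
- $N(P_{\mathcal D}\varphi_v)^2\le\|v\|_N^2\|Y_{\mathcal D}\|_*^2/N$, and $\mathbb E\|Y_{\mathcal D}\|_*^2/N\le Pl_N\to0$.

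**Step 4: isoperimetry.** Choose $r_0$ with $\max\{0,-\Phi^{-1}(u)-\Phi^{-1}(u')\}<r_0<r$. Write $Z(v^{(i)})=\sqrt{N\lambda_i}\,\zeta_i$, so that the $\zeta_i$ are independent standard normals.

Let $\mathcal A^*$ be the set of sequences $\zeta$ for which $\|Z-Y_{\mathcal D}\|_*<\epsilon$ for some good $\mathcal D\in\mathcal A$. Define $\mathcal B^*$ in the same way. These sets are measurable, being preimages of open sets. By (11), their Gaussian measures are at least $u-o(1)$ and $u'-o(1)$, uniformly in $\mathcal A$ and $\mathcal B$.

The Gaussian isoperimetric inequality [20] states that enlarging a set of measure $t$ by the $\ell^2$ ball of radius $r_0$ gives inner measure at least $\Phi(\Phi^{-1}(t)+r_0)$. It holds in finite or countable dimension. So for large $N$ there are $\zeta\in\mathcal A^*$ and $\zeta'\in\mathcal B^*$ with $|\zeta-\zeta'|_{\ell^2}\le r_0$. By Cauchy–Schwarz, the corresponding good datasets $\mathcal D\in\mathcal A$ and $\mathcal D'\in\mathcal B$ satisfy
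$$N|(P_{\mathcal D}-P_{\mathcal D'})\varphi_v|\le r_0\sqrt{NP\varphi_v^2}+2\epsilon\|v\|_N\quad\text{for all }v\in\mathcal V.\tag{13}$$

**Step 5: conclusion.** Take $U\in\mathcal C$ and rescale it so that $P_{\mathcal D}U=P_{\mathcal D'}U^{-1}=:B$. This leaves the product in (8) unchanged and forces $\inf U\le1\le\sup U$. Hence $U=\text{const}+\varphi_v$ with $|v|_{\mathcal V}\le\Lambda$. We may assume $B<1$, since otherwise (8) holds.

Put $y=\sqrt{NP\varphi_v^2}$, so that $\|v\|_N\le y+\Lambda$. We have the identity
$$2N(B-1)=N(P_{\mathcal D}-P_{\mathcal D'})\varphi_v+NP_{\mathcal D'}\Big[\frac{(U-1)^2}U\Big].$$
Since $U=B+\varphi_v-P_{\mathcal D}\varphi_v$, the first part of (12) gives $U\le1+2\epsilon(y+\Lambda)$ on $\mathcal D'$. Also $P_{\mathcal D'}(U-1)^2\ge\operatorname{Var}_{P_{\mathcal D'}}(\varphi_v)$. Using (12) and (13),
$$2N(B-1)\ge-r_0y-2\epsilon(y+\Lambda)+\frac{\big[y^2-2\epsilon(y+\Lambda)^2\big]_+}{\min\{\Lambda,\ 1+2\epsilon(y+\Lambda)\}}.$$
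For small $\epsilon$, the right side is positive once $y$ exceeds a constant that depends only on $r_0$ and $\Lambda$. On bounded intervals it converges uniformly, as $\epsilon\to0$, to $y^2-r_0y\ge-r_0^2/4$.

Fix $r_1\in(r_0,r)$ and choose $\epsilon$ so that the right side is at least $-r_1^2/4$ for all $y\ge0$. Then, for large $N$,
$$B^2\ge\big(1-r_1^2/(8N)\big)^2\ge e^{-r^2/(4N)}.\qquad∎$$

## C Proofs of the main results

### C.1 Proof of Theorem 2

Sharpness was shown in Section 5.1. Suppose (4) fails. After decreasing $u$ slightly, we can find $u'\in(0,1)$, $\delta>0$ and $r$ such that $a-\delta>b+\delta$,
$$\max\{0,-\Phi^{-1}(u)-\Phi^{-1}(u')\}<r<2\sqrt{\gamma\,j(a-\delta,b+\delta)},\tag{14}$$
and, for infinitely many $N$, the events
$$\mathcal A=\{\hat q(A)\ge a,\ \Delta\le\delta^2\},\qquad\mathcal B=\{\hat q(A)\le b,\ \Delta\le\delta^2\}$$
have probabilities at least $u$ and $u'$. Here $\Delta=\mathcal L_\alpha(q_{\mathcal D})-\mathcal L_\alpha(\hat q)$.

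Once $\alpha\ge\frac12$, Theorem 1 gives $|\hat q(A)-q_{\mathcal D}(A)|^2\le\Delta$. So by Proposition 1, all $\mathcal D\in\mathcal A$ and $\mathcal D'\in\mathcal B$ satisfy
$$\mathrm J_\alpha[q_{\mathcal D},q_{\mathcal D'}]\ge j_\alpha(a-\delta,b+\delta).$$
Since $j_\alpha\to j$, we contradict (14) by finding, for all large such $N$, a pair with
$$\mathrm J_\alpha[q_{\mathcal D},q_{\mathcal D'}]\le r^2/(4\gamma).\tag{15}$$
In both cases below we take $\mathcal X$ to be the support of $P$.

**Case (a).** With probability tending to one, $\frac12\le P_{\mathcal D}/P\le2$. Decreasing $u$ and $u'$ slightly while keeping (14), we may include this requirement in $\mathcal A$ and $\mathcal B$. The family $\{U>0:\max U\le4\min U\}$ is small, and it contains $U=\sqrt{P_{\mathcal D'}/P_{\mathcal D}}$. For this $U$, (8) says that $\mathrm D_{1/2}[P_{\mathcal D}\|P_{\mathcal D'}]\le r^2/(4N)$. Then (3) gives (15).

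**Case (b).** Let $\mathcal C_L$ consist of the positive $C^s$ functions on the cube that satisfy $|\partial^kU|\le LU$ for $1\le|k|\le s$. These families have the following properties.

- For some $L$, the family $\mathcal C_L$ contains $p(\cdot|\theta)^\gamma$ for all $\theta$ and $N$.
- The ratio $\sup U/\inf U$ is bounded over $\mathcal C_L$, because $\nabla\log U$ is bounded on a cube. Hence $\mathcal C_L$ is closed under positive mixtures with finite integral, by differentiation under the integral sign.
- The ratio of two members of $\mathcal C_L$ lies in $\mathcal C_{L'}$, where $L'$ depends only on $L$, $s$ and $d_x$.

The restriction of $\mathcal C_{L'}$ to $\mathcal X$ is small. Indeed, a member with $\inf U\le1\le\sup U$ has bounded $C^s$ norm. Multiply it by a fixed smooth cut-off that equals one on $\mathcal X$ and is compactly supported in the cube, and expand the product in a Fourier series. Ordering the trigonometric functions by the size of their frequency, Parseval's identity gives $\sum_jj^{2s/d_x}c_j^2\le C$. By assumption $2s/d_x>4$.

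Take $\mathcal D,\mathcal D'$ from Lemma 1 applied to this family. Let $R(x_1,\dots,x_M)$ be the ratio in (7) for $Q=P_{\mathcal D}$ and $Q'=P_{\mathcal D'}$. As a function of any one argument, $R$ is a ratio of two positive mixtures of the functions $p(\cdot|\theta)^\gamma$. It therefore lies in $\mathcal C_{L'}$.

We now integrate out the arguments one at a time. Set $U_M=R$ and $W_M=1/R$, and define
$$U_{m-1}=\int U_m\,dP_{\mathcal D}(x_m),\qquad W_{m-1}=\int W_m\,dP_{\mathcal D'}(x_m),\qquad\omega_m=\inf U_mW_m.$$
As a function of $x_m$, each $U_m$ is a mixture of members of $\mathcal C_{L'}$, so it also lies in $\mathcal C_{L'}$. Since $W_m\ge\omega_m/U_m$, (8) gives $\omega_{m-1}\ge e^{-r^2/(4N)}\omega_m$.

We have $\omega_M=1$, so (7) yields
$$e^{-\beta\mathrm J_\alpha[q_{\mathcal D},q_{\mathcal D'}]}=\omega_0\ge e^{-Mr^2/(4N)}.$$
This is (15), because $\beta=\gamma M/N$. ∎

### C.2 Proof of Corollary 2

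1) Each of the sets $\{\psi\le m_N\}$ and $\{\psi\ge m_N\}$ has $\hat q$-mass at least $\frac12$ with probability at least $\frac12$. If $m_N<\hat\psi_p$, the first has mass at most $p$. If $m_N>\hat\psi_{1-p}$, the second has mass at most $p$. Apply (4) to both sets with $u=a=\frac12$ and $b=p$. Section 5.1 shows that the bound is attained.

2) We have $\varepsilon_\gamma(p)\le p$ exactly when $\gamma\ge\gamma^*(p)$. It remains to show that $\sup_p\gamma^*(p)=1$.

Put $z=-\Phi^{-1}(p)$ and $y=1-2p$. Comparing the Gaussian measures of the square $[-z,z]^2$ and its inscribed disc gives $y^2\ge1-e^{-z^2/2}$. Hence
$$z^2\le-2\log(1-y^2)=4\sum_{n\ge1}\frac{y^{2n}}{2n}<4\sum_{n\ge1}\frac{y^{2n}}{2n-1}=2y\log\frac{1+y}{1-y},$$
so $\gamma^*(p)<1$. As $p\to0$ we have $z^2\sim2\log(1/p)$, and so $\gamma^*(p)\to1$.

3) Pass to a subsequence along which the probabilities of $\hat q(A)\ge1-p$ and $\hat q(A)\le p$ converge to $u$ and $u'$. We may assume both limits are positive, and hence less than one. By (4),
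$$\tfrac12\big(\Phi^{-1}(u)+\Phi^{-1}(u')\big)\le-\sqrt{\gamma\,j(1-p,p)}=\Phi^{-1}(\varepsilon_\gamma(p)).$$
Log-concavity of $\Phi$ gives $uu'\le\varepsilon_\gamma(p)^2$. ∎

## D Proof of Theorem 3

1) Note that $\mathbb E_S\mathbb E_q\log w_S=\mathcal L_{\rm VI}(q)$. Fix $S$, and write $y=y_S$ and $y_k=y(\theta_k)$.

Consider $t\mapsto\log\frac1K\sum_ke^{ty_k}$. Its first two derivatives at zero have expectations $0$ and $(1-1/K)\mathbb E_qy^2$. Its third derivative is a third central moment of the $y_k$, so it is at most $8\sum_k|y_k|^3$ in absolute value. Taylor's theorem gives
$$\Big|\mathcal L_{\alpha,K}(q)-\mathcal L_{\rm VI}(q)-\frac{1-1/K}{2\beta}\,\mathbb E_S\mathbb E_qy_S^2\Big|\le\frac43K\kappa(q).$$

Next consider $t\mapsto\log\mathbb E_qe^{ty}$ on $[0,1]$. Since $\mathbb E_qe^{ty}\ge1$, its third derivative is at most $8\,\mathbb E_q[|y|^3e^{|y|}]$ in absolute value. So for $0<t\le1$,
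$$\Big|\mathcal L_{1-t\beta}(q)-\mathcal L_{\rm VI}(q)-\frac t{2\beta}\,\mathbb E_S\mathbb E_qy_S^2\Big|\le\frac43\kappa(q).\tag{16}$$
Take $t=1-1/K$, and use $\frac43(K+1)\le2K$.

2) The ratio $\sup_\theta F_S/\inf_\theta F_S$ is bounded by a constant. By (2), the same holds for $q_{\mathcal D}^\beta$, and hence for $w_S^\beta=F_S/q_{\mathcal D}^\beta$.

Let $\bar W$ be the average of $K$ such weights divided by its mean. Then $\bar W$ is bounded away from zero and has variance $O(1/K)$. Therefore
$$-\mathbb E\log\bar W=\mathbb E[\bar W-1-\log\bar W]=O(1/K).$$
Jensen's inequality gives $\mathcal L_{\alpha,K}\le\mathcal L_\alpha$, and so
$$\mathcal L_\alpha(\hat q)\ge\mathcal L_{\alpha,K}(\hat q)\ge\mathcal L_{\alpha,K}(q_{\mathcal D})\ge\mathcal L_\alpha(q_{\mathcal D})-C/(\beta K).$$
Finally, $1/\beta=O(N)$. ∎

## E Contraction and the Gaussian limit

Dividing the likelihood by a function of $x$ changes (1) only by a constant. We use this freedom in both proofs.

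### E.1 Proof of Proposition 2

Divide the likelihood by $p(x|\theta^*)$. Put $u_\theta=\ell(\cdot,\theta)-\ell(\cdot,\theta^*)$ and $f_\theta=e^{\gamma u_\theta}$. Jensen's inequality and $q^\alpha\le\alpha q+\beta$ give
$$e^{\beta\mathcal L_\alpha(q)}\le\int q^\alpha(P_{\mathcal D}f_\theta)^M\,dp_0\le\int(\alpha q+\beta)(P_{\mathcal D}f_\theta)^M\,dp_0.\tag{17}$$
Since $Pe^{u_\theta}=1$,
$$1-Pf_\theta=P[\gamma e^{u_\theta}+1-\gamma-e^{\gamma u_\theta}].$$
As $u_\theta$ is bounded, for $\gamma\ne1$ this quantity has the sign of $1-\gamma$ and magnitude comparable to $Pu_\theta^2\asymp h(\theta)^2$. Also $\operatorname{Var}_Pf_\theta\le Ch(\theta)^2$.

1) Apply Bernstein's inequality on a $1/N$-net of $\Theta$, which has $O(N^d)$ points, and use the Lipschitz condition. With probability tending to one,
$$P_{\mathcal D}f_\theta\le1-ch(\theta)^2+C\log N/N\quad\text{for all }\theta.$$
The prior conditioned on the ball of radius $1/N$ around $\theta^*$ has objective at least $-C\log N$. So, with probability tending to one, the same holds for $\hat q$ with a larger constant.

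Put $t=M\log N/N$, which tends to zero. Then (17) gives $e^{-Ct}\le\alpha\,\mathbb E_{\hat q}e^{-cMh^2}+\beta$, and hence $\mathbb E_{\hat q}[1-e^{-cMh^2}]\le Ct$. By Markov's inequality,
$$\hat q\{h^2>T_N\log N/N\}\le\frac{Ct}{1-e^{-cT_Nt}}\le C'\Big(t+\frac1{T_N}\Big)\to0.$$

2) Choose $\theta_1$ with $h(\theta_1)>0$, so that $Pf_{\theta_1}>1$. Let $q_w$ be the mixture, with weights $1-w$ and $w$, of the prior conditioned on the balls of radius $1/N$ around $\theta^*$ and $\theta_1$. Since $\beta\log N\to0$, the law of large numbers for V-statistics gives
$$\beta\mathcal L_\alpha(q_w)\to\mathbb E_{S\sim P^M}\log\big(1-w+wF_S(\theta_1)\big).$$
The limit is positive for small $w>0$, because its derivative at zero is $(Pf_{\theta_1})^M-1>0$. So $e^{\beta\mathcal L_\alpha(\hat q)}\ge1+c$ with probability tending to one.

The uniform law of large numbers gives $(P_{\mathcal D}f_\theta)^M\le1+Ch(\theta)^2+o(1)$ uniformly in $\theta$. Substituting this into (17) proves the claim. ∎

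### E.2 Proof of Proposition 3

By Jensen's inequality, $\theta^*$ is the unique maximiser of $P\ell(\cdot,\theta)$, so $\hat\theta\to\theta^*$. This and the following limits hold almost surely, by uniform laws of large numbers.

Divide the likelihood by $p(x|\hat\theta)$. Put $\Gamma=(H-\gamma V)^{-1}$ and
$$a(\theta)=P_{\mathcal D}\,e^{\gamma(\ell(\cdot,\theta)-\ell(\cdot,\hat\theta))},\qquad\mathcal Z=\int a^{N/\gamma}dp_0,\qquad\tilde q=a^{N/\gamma}/\mathcal Z.$$
The first inequality in (17) becomes
$$\mathcal L_\alpha(q)\le\log\mathcal Z-\mathrm D_\alpha[q\|\tilde q]\quad\text{for all }q.\tag{18}$$

At $\hat\theta$, the function $\gamma^{-1}\log a$ and its gradient vanish, and its Hessian converges to $-\Gamma^{-1}$. Its third derivatives are bounded. Outside any neighbourhood of $\theta^*$, it is eventually below a negative constant. Laplace's method therefore gives $\mathrm{TV}(\tilde q,g)\to0$ and
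$$\log\mathcal Z=\log p_0(\hat\theta)+\tfrac12\log\det(2\pi\Gamma/N)+o(1),$$
where $p_0(\cdot)$ now denotes the Lebesgue density of the prior.

We next evaluate the objective at $g$. Put
$$z=\sqrt N(\theta-\hat\theta),\qquad t_S=\gamma N^{-1/2}\sum_{m=1}^M\nabla\ell(x_m,\hat\theta).$$
A Taylor expansion gives
$$y_S=t_S^T(z-\mathbb E_gz)+O\big(\beta(1+|z|^2)\big).$$
The vector $t_S$ has mean zero and covariance $\beta\gamma(V+o(1))$. By Hoeffding's inequality $t_S/\sqrt\beta$ is uniformly sub-Gaussian, and so is $z$ under $g$. Since $|y_S|\le C\sqrt\beta\,(1+|t_S|^2/\beta+|z|^2)$, we obtain
$$\kappa(g)=O(\sqrt\beta),\qquad\beta^{-1}\mathbb E_S\mathbb E_gy_S^2\to\gamma\operatorname{tr}(V\Gamma).$$
The bound on $\kappa$ holds for any fixed positive definite $\Gamma$, so it also covers the Gaussian obtained with $\gamma_{\rm eff}$ in Section 4.2.

A second Taylor expansion gives
$$\mathcal L_{\rm VI}(g)=\log\mathcal Z+\tfrac d2-\tfrac12\operatorname{tr}(H\Gamma)+o(1).$$
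Applying (16) with $t=1$,
$$\mathcal L_\alpha(g)=\log\mathcal Z+\tfrac d2-\tfrac12\operatorname{tr}\big((H-\gamma V)\Gamma\big)+o(1)=\log\mathcal Z+o(1).$$
By (18), $g$ is a near-maximiser, and every near-maximiser satisfies $\mathrm D_\alpha[\hat q\|\tilde q]\to0$ in probability. Hence $\mathrm{TV}(\hat q,g)\to0$ in probability. ∎
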